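# A Short Proof of the Oracle Bound for Detecting LLM-Generated Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating machine-written tokens in a coauthored document calls for a smoothing bandwidth that adapts to unknown authorship boundaries. Lu et al. (2026) choose this bandwidth by Lepski's rule and deduce a mean squared error oracle bound from a general selection theorem. Known proofs of such theorems for this rule either pass through an auxiliary index, at the price of a condition on the grid, or treat early stopping as a separate case. This note gives a proof that does neither. On the usual concentration event, the rule cannot stop before the first index that minimizes the larger of the bias bound and the confidence radius, because the mean of that estimator lies in every interval up to that index. The theorem follows with constant 72, for every grid and every token position.

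## 1 Introduction

Scores that distinguish human tokens from tokens generated by a large language model (LLM) are too noisy to be used one at a time. Lu et al. (2026) therefore average them over a window, and choose its width at each token by intersecting confidence intervals. Their main result, Theorem 4.3, states that this choice attains the best bias–variance bound on the grid, up to a universal factor and a remainder term.

Their proof checks the hypotheses of Corollary 4 of Su et al. (2020), which contains the analysis of the selection rule. The check uses a doubling grid, $k_{i+1}=2k_i$, and closed formulas for windows that are not cut off by the ends of the document. Neither restriction appears in the theorem. We prove the theorem as stated, by a direct argument whose only probabilistic tool is Hoeffding's inequality.

### 1.1 Related works

**Proofs through a balanced index.** The rule is a form of Lepski's method (see Lepski and Spokoiny, 1997), and its formulation by intersecting intervals goes back to Goldenshluger and Nemirovski (1997). The classical analysis introduces the last index whose bias bound is at most its radius. One shows that this index is accepted, and then compares it with the oracle index (Mathé, 2006; Su et al., 2020). The comparison requires consecutive radii to have a bounded ratio, which enters the constant. Banerjee and Sarkar (2026, Section 4.5) give a recent instance of this two-step scheme.

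**Proofs without a ratio condition.** The closest earlier work is Lee et al. (2022, Appendix E.2 of the arXiv version), who removed the ratio condition. Their argument has two cases, according to the side of the oracle index on which the rule stops. Early stopping is handled by turning a failed intersection into a lower bound on the bias. The fact that the ratio condition is unnecessary is therefore not new here. The union bound, the closing triangle inequality and the passage to mean squared error used below are also standard, as in Su et al. (2020).

### 1.2 Contributions

- **A selection argument with one case.** We choose the oracle index, and a point common to the intervals, so that early stopping cannot occur on the concentration event (Lemma 4.1). We have not found this argument in earlier work.
- **The theorem at full strength.** One application of the Cauchy–Schwarz inequality replaces the explicit kernel sums (Lemma 4.2). The proof thus covers both kernels, arbitrary grids, arbitrary label sequences and truncated windows.

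### 1.3 Organization

Section 2 fixes the model and Section 3 explains the idea. Section 4 states the results, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Preliminaries

**Task and setting.** A passage of $L$ tokens has labels $C=(C_1,\dots,C_L)\in\{0,1\}^L$ and real scores $S_1,\dots,S_L$. As in the analysis of Lu et al. (2026), all probabilities and expectations are conditional on $C$, and their score-separability assumption takes the form
$$
\mathbb E S_l=\mu_{C_l}\quad(1\le l\le L),\qquad \Delta:=\mu_1-\mu_0>0 .
$$

**Smoothed scores.** Fix a token $t$. For a bandwidth $k>0$, let $\mathrm{Adj}_k(t)=\{l:1\le l\le L,\ |l-t|\le k\}$. The weights $w_{t,l}^{(k)}$ are proportional to $K(|l-t|/k)$ on this window, vanish outside it, and sum to one. The kernel is either uniform, $K(u)=1$, or triangular, $K(u)=1-u$, for $0\le u\le1$. Define
$$
\widehat S_{t,k}=\sum_l w_{t,l}^{(k)}S_l,\qquad
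\pi_{t,k}=\sum_{l:\,C_l\ne C_t}w_{t,l}^{(k)},\qquad
n_{\mathrm{eff}}(t,k)=\Big(\sum_l \big(w_{t,l}^{(k)}\big)^2\Big)^{-1}.
$$

**Lepski's method.** Given a grid $k_1<\dots<k_M$ and radii $r_1,\dots,r_M\ge0$, write $\widehat S_i=\widehat S_{t,k_i}$ and set
$$
I_i=[\widehat S_i-2r_i,\ \widehat S_i+2r_i],\qquad
\hat\imath=\max\{i: I_1\cap\dots\cap I_i\neq\emptyset\}. \tag{1}
$$
The selected bandwidth is $\widehat k_t=k_{\hat\imath}$.

## 3 Method

To show that rule (1) reaches an index $a$, it suffices to exhibit one point of $I_1\cap\dots\cap I_a$. The classical choice is the target $\mu_{C_t}$. That point is guaranteed to lie in the intervals only while the bias is at most the radius, and on a coarse grid this can fail at the oracle index.

We use the point $\mathbb E\widehat S_a$ instead. On the concentration event it lies in $I_a$, however large the bias is. It also lies in the earlier intervals if their radii exceed the bias bound at $a$. This last condition is automatic when $a$ is the *first* minimizer of the *maximum* of the bias bound and the radius.

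Each earlier proof ends with, or contains, the same triangle inequality as ours. What disappears is its other half:

- Relative to Su et al. (2020), there is no balanced index to compare with the oracle, and so no ratio condition to verify.
- Relative to Lee et al. (2022), there is no early-stopping case, and so no failed intersection to analyze.

## 4 Theory

We first state a deterministic bound for the rule (Lemma 4.1), then the single property of the kernels that it needs (Lemma 4.2), and finally the oracle bound (Theorem 4.3).

**Lemma 4.1 (Selection).** *Let $\mu$, $m_1,\dots,m_M$ and $\widehat S_1,\dots,\widehat S_M$ be real numbers, and let $r_1\ge\dots\ge r_M\ge0$ satisfy $|\widehat S_j-m_j|\le r_j$ for all $j$. Let $B_i$ be the diameter of $\{\mu,m_1,\dots,m_i\}$. Then the index in (1) satisfies*
$$
|\widehat S_{\hat\imath}-\mu|\le 6R,\qquad\text{where } R=\min_{1\le i\le M}\max\{B_i,r_i\}.
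$$

The radii may decrease at any speed. For the kernels at hand, the next lemma shows that they never increase.

**Lemma 4.2 (Effective sample size).** *For both kernels and every token $t$, the function $k\mapsto n_{\mathrm{eff}}(t,k)$ is nondecreasing on $(0,\infty)$.*

**Theorem 4.3 (Adaptive MSE oracle bound; Lu et al., 2026).** *Suppose that, given $C$, the scores are independent and $|S_l-\mu_{C_l}|\le\xi$ almost surely for all $l$, where $\xi>0$. Take either kernel, any token $t$ and any grid $k_1<\dots<k_M$. Apply rule (1) with*
$$
r_i=\left\{\frac{2\xi^2\log(2M/\delta)}{n_{\mathrm{eff}}(t,k_i)}\right\}^{1/2},\qquad 0<\delta\le 2M.
$$
*Then*
$$
\begin{aligned}
\mathbb E\big(\widehat S_{t,\widehat k_t}-\mu_{C_t}\big)^2
\le{}& 72\min_{1\le i\le M}\left[\Delta^2\Big(\max_{1\le j\le i}\pi_{t,k_j}\Big)^2+\frac{\xi^2\log(2M/\delta)}{n_{\mathrm{eff}}(t,k_i)}\right]\\
&+(\xi+\Delta)^2\delta .
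\end{aligned}
$$

Since $(\xi+\Delta)^2\le4(\xi+\max\{|\mu_0|,|\mu_1|\})^2$, this gives the original inequality with $C_{\mathrm{Lep}}=72$. The range of $\delta$ consists of all values for which the radii are defined. The appendix of Lu et al. (2026) uses triangular weights proportional to $k+1-|l-t|$. These are the weights above at bandwidth $k+1$, so that convention is covered by shifting the grid.

## 5 Conclusion

If the oracle is defined by the maximum of the bias bound and the radius, with ties broken toward the smaller bandwidth, then Lepski's rule always reaches it on the concentration event. The oracle bound then reduces to a triangle inequality. Lemma 4.1 makes no reference to tokens or kernels, so it applies to any family of real estimators with nonincreasing confidence radii.

## A Proof of Theorems

### A.1 Proof of Lemma 4.1

Let $a$ be the smallest index with $\max\{B_a,r_a\}=R$. For $j<a$ we have $\max\{B_j,r_j\}>R\ge B_a\ge B_j$, which forces $r_j>B_a$. Hence
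$$
|\widehat S_j-m_a|\le|\widehat S_j-m_j|+|m_j-m_a|\le r_j+B_a\le 2r_j .
$$
So $m_a\in I_j$ for all $j<a$, and $m_a\in I_a$ by hypothesis. Thus $\hat\imath\ge a$. By (1), the interval $I_{\hat\imath}$ therefore meets $I_a$, and since $r_{\hat\imath}\le r_a$,
$$
|\widehat S_{\hat\imath}-\mu|
\le|\widehat S_{\hat\imath}-\widehat S_a|+|\widehat S_a-m_a|+|m_a-\mu|
\le(2r_{\hat\imath}+2r_a)+r_a+B_a\le 6R. \qquad\blacksquare
$$

### A.2 Proof of Lemma 4.2

For the uniform kernel, $n_{\mathrm{eff}}(t,k)=|\mathrm{Adj}_k(t)|$, which is nondecreasing.

For the triangular kernel, the weights are proportional to $u_l=\max\{k-|l-t|,0\}$ for $1\le l\le L$. Thus $n_{\mathrm{eff}}(t,k)=A^2/Q$, where $A=\sum_l u_l$ and $Q=\sum_l u_l^2$ are positive and continuous in $k$. Between consecutive integer values of $k$, the number $N$ of positive $u_l$ is constant, and $A'=N$, $Q'=2A$. There,
$$
\Big(\frac{A^2}{Q}\Big)'=\frac{2A\,(NQ-A^2)}{Q^2}\ge0,
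$$
because $A^2\le NQ$ by the Cauchy–Schwarz inequality. $\blacksquare$

### A.3 Proof of Theorem 4.3

Put $\mu=\mu_{C_t}$ and $m_j=\mathbb E\widehat S_j$. The differences $m_j-\mu=(\mu_{1-C_t}-\mu_{C_t})\,\pi_{t,k_j}$ are either all nonnegative or all nonpositive. The diameters in Lemma 4.1 are therefore
$$
B_i=\Delta\max_{j\le i}\pi_{t,k_j}.
$$

Hoeffding's inequality (Hoeffding, 1963, Theorem 2) states that independent centered variables with $|Y_l|\le c_l$ satisfy
$$
\mathbb P\Big(\Big|\sum_lY_l\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lc_l^2}\Big),\qquad x\ge0 .
$$
Take $Y_l=w_{t,l}^{(k_j)}(S_l-\mu_{C_l})$, $c_l=\xi w_{t,l}^{(k_j)}$ and $x=r_j$. This gives $\mathbb P(|\widehat S_j-m_j|>r_j)\le\delta/M$. So, outside an event of probability at most $\delta$, we have $|\widehat S_j-m_j|\le r_j$ for all $j$. The radii are nonincreasing by Lemma 4.2, so outside that event Lemma 4.1 yields $|\widehat S_{\hat\imath}-\mu|\le6R$.

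On the exceptional event, $\widehat S_{\hat\imath}$ is still a convex combination of scores that lie within $\xi+\Delta$ of $\mu$ almost surely. Consequently,
$$
\mathbb E(\widehat S_{\hat\imath}-\mu)^2\le36R^2+(\xi+\Delta)^2\delta
\le72\min_{1\le i\le M}\Big(B_i^2+\frac{r_i^2}{2}\Big)+(\xi+\Delta)^2\delta .
$$
Substituting the values of $B_i$ and $r_i$ gives the stated bound. $\blacksquare$
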